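# Tight Bounds on Pure Dynamic Programming for Scheduling Parallel Tasks with Few Deadlines

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cluster of $C$ machines is offered $n$ tasks, each with a value, a demand, a deadline and a parallelism bound, and must choose the most valuable subset that it can finish on time. Suppose that the tasks have a fixed number $L$ of distinct deadlines, the latest being $T$. The dynamic program of Loiseau and Wu then takes $O(nT^LC^L)$ steps. We determine how far the two exponents can be lowered by *pure* dynamic programming, that is, by recurrences that touch the values only through maximum and addition.

We first give a pure dynamic program with $O(nTC^L)$ steps. Our main result is a matching unconditional lower bound. For every fixed $L$ and $\epsilon>0$, all large $C$, and all $T$ between $2L$ and a fixed power of $C$, there are instances with at most $C^\epsilon$ tasks on which every pure dynamic program performs at least $TC^{L-\epsilon}$ additions.

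For unrestricted algorithms, the same instances show that the problem is W[1]-hard in $L$ even with unary input. The restriction to pure programs is nevertheless necessary for the exact exponent: for $L\ge3$, subcubic min-plus multiplication lowers the exponent of $C$ below $L$, at the price of a factor $T^3$.

## 1. INTRODUCTION

### 1.1 Background and Motivation

A batch job in a cloud can often be spread over a varying number of machines, and its owner cares only that it finishes by a deadline. Jain et al. [11] model such a job by a value, a demand, a deadline and a parallelism bound. They ask for a feasible set of jobs of maximum total value, called the social welfare.

Loiseau and Wu [16] characterize the feasible sets by a *boundary condition*, with one inequality for each of the $L$ distinct deadlines. From it they obtain an exact dynamic program with $O(nT^LC^L)$ steps. Its state is an $L$-dimensional utilization vector, and they remark that this seems to prevent any dynamic program from being polynomial in $L$. They suggest rounding deadlines to a few periodic values to keep $L$ small.

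The remark concerns one choice of state, and it leaves open whether another choice does better. In this paper we show that another choice removes the factor $T^{L-1}$, and that no pure dynamic program can lower either exponent further.

### 1.2 Our Results

Unless $L$ is named as the parameter, it is fixed, and hidden constants may depend on it. Arithmetic operations have unit cost.

#### 1.2.1 Pure dynamic programming

A pure dynamic program is a $(\max,+)$ circuit whose inputs are the values of the tasks (Definition 1). Its states and its order of computation may depend arbitrarily on all the other data. The program of [16] is of this kind.

**Result (i): a smaller state space.** A pure dynamic program computes the optimal social welfare in $O(nTC^L)$ steps (Theorem 2).

**Result (ii): a matching lower bound.** For all large $C$ and all polynomially bounded $T\ge2L$, every pure dynamic program needs $TC^{L-\epsilon}$ additions on some instance with at most $C^\epsilon$ tasks (Theorem 4). Hence the optimal exponents are exactly $L$ for $C$ and $1$ for $T$, and neither can be traded for the other (Corollary 5). This proves the remark of [16] for pure programs, with no complexity assumption.

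#### 1.2.2 Unrestricted algorithms

**Result (iii): hardness.** The problem is W[1]-hard with parameter $L$, even with unary input and $T=O(L)$. A reduction from maximum-weight clique also preserves the exponent (Proposition 11).

**Result (iv): a faster algorithm that is not pure.** There is a constant $\delta>0$ such that, for $L\ge3$, the optimal social welfare can be computed in time $O(nTC^{L-1}+T^3C^{L-\delta})$ (Proposition 12).

### 1.3 Related Work

Greedy algorithms for this model appear in [11, 16]. Guo and Shen [9] give another greedy algorithm, another proof of the feasibility condition, and an exact algorithm with $O(n(CT)^T)$ steps. To our knowledge, the bound of [16] was the best known in terms of $C$, $T$ and $L$. When all parallelism bounds are one and $C$ is fixed, Lawler [15] gives a pseudo-polynomial dynamic program. Its exponent grows with the number of machines.

Tight lower bounds for pseudo-polynomial algorithms are known for Subset Sum [1], and for multi-machine scheduling and Vector Subset Sum [5]. They assume the Exponential Time Hypothesis or its strong form. Recent preprints report that these hypotheses are false (see [7]), as is the APSP hypothesis [3]. We use none of them.

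Lower bounds for $(\max,+)$ circuits go back to Schnorr [17] and Jerrum and Snir [12]; see Jukna [13]. Our Lemma 6 adapts the standard exchange argument for clique and homomorphism polynomials [14, 17]. The use of Behrend's sets [4] to force several choices to agree is also standard [1, 2, 5].

The new difficulty is that a task is not an arbitrary vector. Whatever it encodes at its deadline is repeated in all the earlier intervals that it crosses. Section 4.3 cancels these repetitions with an arbitrarily small loss in the exponent.

## 2. PRELIMINARIES

### 2.1 Problem Description and Models

Time consists of the slots $1,\dots,T$. Task $i$ has a nonnegative integer value $v_i$ and positive integer demand $D_i$, deadline $d_i$ and parallelism bound $k_i$. A set $S$ of tasks is *feasible* if there are integer allocations $0\le y_i(t)\le k_i$, for $i\in S$ and $t\le d_i$, with $\sum_t y_i(t)=D_i$ and $\sum_i y_i(t)\le C$. We write $\mathrm{OPT}(v)$ for the largest total value of a feasible set. We may assume that $k_i\le C$ and $D_i\le k_id_i$.

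The distinct deadlines are $\tau_1<\dots<\tau_L=T$. Let $\tau_0=0$ and $\Delta_l=\tau_l-\tau_{l-1}$. The *slackness* of an instance is $\min_i d_i/\lceil D_i/k_i\rceil$. We write $D(S)=\sum_{i\in S}D_i$.

### 2.2 Connection with Knapsack Problem

The part of task $i$ that must be executed by slot $t$ is
$$f_i(t)=\max\{0,\;D_i-k_i\max\{0,d_i-t\}\}.$$
The boundary condition of [16] can be put in the following form; see also [9, 10]. A proof is in the appendix.

**Lemma 1.** *A set $S$ is feasible if and only if $\sum_{i\in S}f_i(\tau_l)\le C\tau_l$ for $l=1,\dots,L$.*

The problem is therefore a special $L$-dimensional knapsack problem. We call $S$ *tight* if all $L$ inequalities are equalities. The *profile* of task $i$ is the vector with coordinates $f_i(\tau_l)-f_i(\tau_{l-1})$, $1\le l\le L$. Since $f_i(0)=0$, a set is tight exactly when its profiles sum to $(C\Delta_1,\dots,C\Delta_L)$.

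### 2.3 Our Core Definition

A *skeleton* is an instance with its values left unspecified.

**Definition 1.** A *pure dynamic program* for a skeleton is an acyclic circuit whose inputs are $v_1,\dots,v_n$ and real constants, whose gates compute the maximum or the sum of two arguments, and whose output is $\mathrm{OPT}(v)$ for all nonnegative integer vectors $v$.

The definition allows any state space, any order of the tasks, and the merging of tables built separately. It does not allow subtraction, branching on the values, or tables indexed by the values.

## 3. THE UPPER BOUND

**Theorem 2.** *For fixed $L$, every skeleton has a pure dynamic program that can be built and evaluated in $O(nTC^L)$ steps.*

### 3.1 Notation

The *class* of task $i$ is the least $l$ with $f_i(\tau_l)>0$. Let $S_l$ consist of the tasks of $S$ whose class is at most $l$. For a set $A$ and $2\le j\le L$, let
$$K_j(A)=\sum_{i\in A:\,d_i\ge\tau_j}k_i,\qquad \bar K_j(A)=\min\{C,K_j(A)\}.$$

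### 3.2 A Capped Boundary Condition

**Lemma 3.** *The following are equivalent.*

*(a) $S$ is feasible.*

*(b) $D(S_l)\le C\tau_l+\sum_{j>l}\Delta_j\bar K_j(S_l)$ for all $l$.*

*(c) $D(S_l)\le C\tau_l+\sum_{j>l}\Delta_jK_j(S_l)$ for all $l$.*

*Proof.* In any schedule, the tasks of $S_l$ receive at most $C\tau_l$ units up to slot $\tau_l$. They receive at most $\bar K_j(S_l)$ units in each slot of $(\tau_{j-1},\tau_j]$. So (a) implies (b), and (b) clearly implies (c).

A task outside $S_l$ has $f_i(\tau_l)=0$. A task in $S_l$ has $f_i(\tau_l)=D_i-k_i\sum_{j>l:\,\tau_j\le d_i}\Delta_j$. Thus (c) is the condition of Lemma 1, and it implies (a). □

*Proof of Theorem 2.* Give a set $A$ the state
$$H(A)=\big(D(A),\bar K_2(A),\dots,\bar K_L(A)\big).$$
Sets with $D(A)>CT$ are infeasible and are discarded. This leaves at most $(CT+1)(C+1)^{L-1}$ states. The state of $A\cup\{i\}$ is determined by $H(A)$ and task $i$.

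Process the tasks in nondecreasing order of class. For each state, keep the best value of a subset of the processed tasks that has this state. Each task costs one addition and one maximum per state. When class $l$ is finished, delete the states that violate inequality $l$ of Lemma 3(b). This test depends only on the state.

By induction, each entry is the best value of a subset that has the given state and has passed all tests so far. By Lemma 3, the largest final entry is $\mathrm{OPT}(v)$. The set of surviving states never depends on $v$, so the program is pure. □

An optimal set is recovered by backtracking.

## 4. THE LOWER BOUND

This section proves our main result.

**Theorem 4.** *Fix integers $L,s\ge1$ and reals $\gamma,\epsilon>0$. For every sufficiently large $C$ and every $T$ with $(s+1)L\le T\le C^\gamma$, there is a skeleton with the following properties.*

1. *It has $C$ machines, exactly $L$ deadlines, latest deadline $T$, and at most $C^\epsilon$ tasks.*
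2. *Its slackness is at least $s$, and every parallelism bound is at most $C/s$.*
3. *Every pure dynamic program for it has at least $TC^{L-\epsilon}$ addition gates.*

**Corollary 5.** *Fix $L$ and $c_1,c_2\ge0$. There is a constant $c_0$ such that all skeletons with $L$ deadlines have pure dynamic programs of size $O(n^{c_0}C^{c_1}T^{c_2})$ if and only if $c_1\ge L$ and $c_2\ge1$.*

*Proof.* Theorem 2 gives sufficiency. For necessity, apply Theorem 4 with $s=1$ and let $\epsilon\to0$. Taking $T=2L$ gives $c_1\ge L$. Taking $T=C^\gamma$ gives $c_1+\gamma c_2\ge L+\gamma$ for every positive integer $\gamma$, so $c_2\ge1$. □

### 4.1 Features of the Hard Instances

Consider $\kappa\ge3$ *variables* and $q$ *colors*. A *coloring* $\chi$ assigns a color to each variable. We want a skeleton with two features.

**Feature 1.** The tight sets are in bijection with the colorings. We write $S_\chi$ for the tight set of $\chi$.

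**Feature 2.** For each pair $\{x,y\}$ of variables there are $q^2$ separate *pair tasks*, one for each way of coloring $x$ and $y$. Among them, $S_\chi$ contains exactly the one that agrees with $\chi$.

### 4.2 From the Features to a Lower Bound

**Lemma 6.** *If a skeleton has Features 1 and 2, every pure dynamic program for it has at least $q^\kappa$ addition gates.*

*Proof.* A *derivation* is a tree obtained by unfolding the circuit from its output, keeping both arguments of each addition and one argument of each maximum. Its *vector* $p$ counts the leaves labeled by each $v_i$. The circuit outputs the maximum, over its finitely many derivations, of $\langle p,v\rangle$ plus a constant depending on the derivation. Replace $v$ by $tv$, divide by $t$, and let $t\to\infty$. This gives
$$\mathrm{OPT}(v)=\max_p\langle p,v\rangle. \tag{1}$$

*Every derivation gives a feasible set.* Taking a unit vector for $v$ in (1) shows that each $p$ is the indicator vector of a set $P$. Taking $v=p$ shows that $P$ has a feasible subset of size $|P|$, so $P$ is feasible.

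*Every tight set has a derivation.* Taking the indicator vector of $S_\chi$ for $v$ gives a derivation with $P\supseteq S_\chi$. Since $D(S_\chi)=CT$ and $P$ is feasible, $P=S_\chi$. Fix one such derivation for each $\chi$. Each of its nodes has a subset of $S_\chi$, formed by the leaves below it.

*Choosing a gate.* Say that a set *covers* a pair of variables if it contains one of that pair's tasks. Say that it *contains the star of* $x$ if it covers all $\kappa-1$ pairs that include $x$.

The set at the root contains a star. Descend to a node whose set contains a star while no child's set does. This node is not a leaf, since $\kappa-1\ge2$. It is not a maximum, since a maximum has the same set as its only child. So it is a copy of an addition gate $g(\chi)$. Let $A_1(\chi)$ and $A_2(\chi)$ be the sets of its children.

*The gate determines the coloring.* Suppose that $g(\chi)=g(\chi')$. Let $A_1(\chi)\cup A_2(\chi)$ contain the star of $x_0$, and fix any variable $x$. Some pair includes both $x$ and $x_0$ (any pair including $x_0$, if $x=x_0$). This pair is covered by $A_j(\chi)$ for some $j$. Since $A_j(\chi)$ contains no star, some other pair including $x$ is not covered by it.

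Exchange the subtrees at the $j$-th argument of the gate between the two derivations. We obtain two new derivations, hence two feasible sets. Their indicator vectors have the same sum as those of the tight sets $S_\chi$ and $S_{\chi'}$. By Lemma 1, both new sets are therefore tight. In particular, for some coloring $\chi''$,
$$\mathbf 1_{S_{\chi''}}=\mathbf 1_{S_\chi}-\mathbf 1_{A_j(\chi)}+\mathbf 1_{A_j(\chi')}.$$
Both $S_\chi$ and $S_{\chi''}$ have exactly one task for each pair, so $A_j(\chi)$ and $A_j(\chi')$ cover the same pairs. Thus $\chi''$ agrees with $\chi'$ on the covered pairs and with $\chi$ on the others. The variable $x$ lies in a pair of each kind, so $\chi(x)=\chi''(x)=\chi'(x)$.

Since $x$ was arbitrary, $\chi=\chi'$. Hence $g$ is injective. □

### 4.3 Constructing the Skeleton

**Proposition 7.** *Let $L,s,\alpha\ge1$ and $\beta\ge0$ be integers with $\kappa=L\alpha+\beta\ge3$. There is a computable constant $c=c(L,\alpha,\beta)$ with the following property. Let $B\ge c$ be an integer, and put*
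$$q=B^\alpha,\qquad Z=B^{\alpha+3},\qquad \Theta=Z^\beta.$$
*For all $C\ge csB^{\alpha(\alpha+7)}$ and $T\ge(s+1)L\Theta$, one can construct a skeleton with Features 1 and 2 for $\kappa$ variables and $q$ colors. It has $C$ machines, exactly $L$ deadlines, latest deadline $T$, slackness at least $s$, and parallelism bounds at most $C/s$. It has at most $cq^2+2sT/\Theta+L$ tasks.*

We first encode colorings by integer vectors, and then turn these vectors into tasks.

#### 4.3.1 Encoding colorings by vectors

Let $J=\kappa+L$. The next lemma is Behrend's construction [4], and its proof is in the appendix.

**Lemma 8.** *If $B>\alpha J^{\alpha+1}$, there is a map $\phi$ from the $q$ colors to the integers in $[0,Z/J)$ such that, for $1\le m\le J$, the equation $\phi(u_1)+\dots+\phi(u_m)=m\phi(u)$ implies $u_1=\dots=u_m=u$.*

Give each variable $x$ a *level* $\ell(x)$ and a *position* $p(x)$. Level 1 has $\alpha+\beta$ variables, in positions $0,\dots,\alpha+\beta-1$. Each of the levels $2,\dots,L$ has $\alpha$ variables, in positions $\beta,\dots,\alpha+\beta-1$. For a color $u$, write
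$$\langle x,u\rangle=\phi(u)Z^{p(x)}.$$
This number is a multiple of $\Theta$ whenever $\ell(x)\ge2$.

For $1\le a\le b\le L$, let $[a,b;h,z]\in\mathbb Z^L$ have $h$ in coordinate $a$, $z$ in coordinates $a+1,\dots,b$, and zero elsewhere. When $a=b$ we take $z=0$. We define *groups* of such vectors and call their members *options*.

- **Pair groups.** For each pair $\{x,y\}$ with $\ell(x)\le\ell(y)$, there is one option for each color $u$ of $x$ and color $u'$ of $y$. If $\ell(x)<\ell(y)$, it is
$$[\ell(x),\ell(y);\ \langle x,u\rangle,\ \langle y,u'\rangle].$$
If the levels are equal, it is $[\ell(x),\ell(x);\ \langle x,u\rangle+\langle y,u'\rangle,\ 0]$.

- **Canceling groups.** For each variable $y$ and each $l\le\ell(y)$, the group $(y,l)$ has one option for each color $u$ of $y$:
$$[l,\ell(y);\ -m_{y,l}\langle y,u\rangle,\ \langle y,u\rangle].$$

Here $m_{y,l}=|\Gamma(y,l)|$, where $\Gamma(y,l)$ is the set of the other groups that put a term $\langle y,\cdot\rangle$ in coordinate $l$. Explicitly, $\Gamma(y,l)$ consists of the groups $(y,l')$ with $l'<l$, together with

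- the pair groups $\{x,y\}$ with $\ell(x)<l$, if $l<\ell(y)$;
- all $\kappa-1$ pair groups that include $y$, if $l=\ell(y)$.

In particular $m_{y,l}\le J$. Put $R=Z^\alpha$. Every option $[a,b;h,z]$ satisfies
$$|h|,|z|\le R\Theta\qquad\text{and}\qquad\Theta\mid z. \tag{2}$$

**Lemma 9.** *Choose one option from every group. The chosen vectors sum to zero if and only if, for each variable, all groups involving it choose the same color for it.*

*Proof.* Let $u_{g,y}$ be the color that group $g$ chooses for $y$. Coordinate $l$ of the sum equals
$$\sum_{y:\,\ell(y)\ge l}Z^{p(y)}\xi_{y,l},\qquad\text{where}\quad \xi_{y,l}=\sum_{g\in\Gamma(y,l)}\phi(u_{g,y})-m_{y,l}\,\phi(u_{(y,l),y}).$$
If the choices agree, every $\xi_{y,l}$ is zero.

Conversely, suppose that the sum is zero, and argue for $l=L,L-1,\dots,1$ in turn. By induction, the choices agree on every variable of level greater than $l$. Such variables have $\xi_{y,l}=0$ and drop out of coordinate $l$.

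The variables of level $l$ have distinct positions and satisfy $|\xi_{y,l}|<Z$. Each of their $\xi_{y,l}$ is therefore zero, as one sees by considering the lowest position with a nonzero term. For such a variable $y$, the groups in $\Gamma(y,l)$ and the group $(y,l)$ are all the groups involving $y$. By Lemma 8 they choose the same color. □

#### 4.3.2 Turning vectors into tasks

Number the groups $1,\dots,G$, and let $N\le Gq^2$ be the total number of options. The number $G$ depends only on $L,\alpha,\beta$. All options of group $g$ have the same endpoints $a_g\le b_g$. Define
$$\mu=(N+1)R,\qquad \sigma_g=(G+1)^G+(G+1)^{g-1},\qquad \rho_0=3(G+1)^G\mu,$$
$$e_g=[a_g,b_g;\ \Theta\mu\sigma_g,\ \Theta\rho_0],\qquad E=\sum_g e_g.$$

Take $c=\max\{\alpha J^{\alpha+1}+1,\ 30G^2(G+1)^G\}$ and $k=\lfloor C/s\rfloor$. Since $q^4R=B^{\alpha(\alpha+7)}$, we have $k\ge5N\rho_0$. The deadlines are
$$\tau_l=T-(L-l)\Theta,\qquad 1\le l\le L.$$
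They are all larger than $sL\Theta$.

**Option tasks.** For an option $o=[a,b;h,z]$ of group $g$, put
$$r=\Theta\mu\sigma_g+h,\qquad \rho=\rho_0+z/\Theta.$$
Create a task with deadline $\tau_b$, parallelism bound $\rho$ and demand $r+(b-a)\rho\Theta$. By (2) and $\mu\ge2R$,
$$0<r\le\Theta\big(2(G+1)^G\mu+R\big)\le\Theta(\rho_0-R)\le\rho\Theta\le2\rho_0\Theta.$$
For $1\le l\le b$, this task has $f(\tau_l)=\max\{0,\ r+(l-a)\rho\Theta\}$. Its profile is therefore $[a,b;r,\rho\Theta]=e_g+o$. In each coordinate, the profiles of all option tasks together sum to at most $2N\rho_0\Theta$.

**Filler tasks.** For each $l$ we have $E_l\le G\rho_0\Theta\le k\Theta/2$, so $C\Delta_l-E_l\ge k\Theta/2$. Split $C\Delta_l-E_l$ as evenly as possible into $\lceil(C\Delta_l-E_l)/(k\Theta)\rceil$ integer parts. Each part is at most $k\Theta$ and at least $\lfloor k\Theta/2\rfloor>2N\rho_0\Theta$.

For each part, create a task with that demand, deadline $\tau_l$ and parallelism bound $k$. Its profile is supported on coordinate $l$. There are at most $CT/(k\Theta)+L\le2sT/\Theta+L$ fillers.

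Every task has $\lceil D_i/k_i\rceil\le L\Theta$ and $k_i\le k$. This gives the bounds on slackness and parallelism in Proposition 7.

**Lemma 10.** *A set is tight if and only if it consists of all the fillers and one option task from every group, with the chosen options summing to zero.*

*Proof.* The profiles of such a set sum to $(C\Delta_1,\dots,C\Delta_L)$ by construction.

Conversely, let $S$ be tight. If it omitted a filler with deadline $\tau_l$, its option tasks would have to supply more than $2N\rho_0\Theta$ in coordinate $l$, which is impossible. So $S$ contains all the fillers. Let it contain $n_g$ options of group $g$, and let $X$ be the sum of all its options. Tightness gives
$$X+\sum_g(n_g-1)e_g=0.$$
All entries of each $e_g$ are multiples of $\Theta\mu$, whereas $|X_l|\le NR\Theta<\Theta\mu$. Hence $X=0$.

We now show, for $l=1,\dots,L$ in turn, that $n_g=1$ for the groups with $a_g=l$. The groups with $a_g<l$ have $n_g=1$ by induction, so coordinate $l$ gives
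$$\sum_{g:\,a_g=l}n_g\sigma_g=\sum_{g:\,a_g=l}\sigma_g.$$
The right side is less than $(G+1)^{G+1}$, so each of these $n_g$ is at most $G$. Comparing the $G$ lowest digits in base $G+1$ yields $n_g=1$. □

By Lemmas 9 and 10, the tight sets correspond bijectively to the colorings. The option tasks of the pair groups are the pair tasks of Feature 2. This proves Proposition 7.

### 4.4 Proof of the Main Theorem

Choose an integer $\alpha\ge3$ with $\alpha>(3\gamma+8L+2)/\epsilon$. Given $C$ and $T$, put
$$B=\big\lfloor C^{1/(\alpha(\alpha+8))}\big\rfloor,\qquad Z=B^{\alpha+3}.$$
Let $\beta\ge0$ be the largest integer with $(s+1)LZ^\beta\le T$.

Since $T\le C^\gamma$, the number $\beta$ is bounded in terms of $\alpha$ and $\gamma$. So the constant $c$ of Proposition 7 is bounded independently of $C$ and $T$. For large $C$ we have $B\ge c$ and
$$C\ge B^\alpha\cdot B^{\alpha(\alpha+7)}\ge csB^{\alpha(\alpha+7)},$$
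and the proposition applies. As $T/\Theta<(s+1)LZ$, the skeleton has $O(B^{2\alpha})=O(C^{2/\alpha})$ tasks. This is at most $C^\epsilon$ for large $C$.

By Lemma 6, every pure dynamic program for it has at least $q^\kappa=B^{\alpha^2L+\alpha\beta}$ addition gates. On the other hand,
$$TC^L=O\big(B^{(\alpha+3)(\beta+1)+\alpha(\alpha+8)L}\big).$$
Using $\alpha+3\le2\alpha$, $B^{\alpha\beta}\le C^\gamma$ and $B^\alpha\le C^{1/\alpha}$, we obtain
$$\frac{TC^L}{q^\kappa}=O\big(B^{3\beta+(8L+2)\alpha}\big)=O\big(C^{(3\gamma+8L+2)/\alpha}\big).$$
For large $C$ this is at most $C^\epsilon$. Theorem 4 follows. □

### 4.5 Discussion

The deadlines $\tau_1,\dots,\tau_L$ of the hard instances are equally spaced, so periodic deadlines do not improve the exponents. The slackness can be any constant, and the parallelism bounds can be any small constant fraction of $C$. Exact optimization by pure programs thus keeps its full cost even where the greedy guarantees of [11, 16] are arbitrarily close to one.

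## 5. MORE APPLICATIONS

We now drop the restriction to pure programs.

### 5.1 Hardness for Unrestricted Algorithms

**Proposition 11.** *Fix an integer $s\ge1$, and consider instances with $L$ deadlines, $T=(s+1)L$ and slackness at least $s$.*

*(a) Computing $\mathrm{OPT}$ is W[1]-hard with parameter $L$, even if all numbers are given in unary.*

*(b) Suppose that, for some fixed $L$, it can be computed in time $O(n^{c_0}C^{c_1})$, where $c_0\ge1$ and $c_1\ge0$. Then for every fixed multiple $\kappa\ge3$ of $L$, the maximum weight of a $\kappa$-clique in a $q$-vertex graph with nonnegative integer edge weights can be computed in time $O(q^{(c_1/L)\kappa+2c_0+7c_1})$.*

*Proof.* Use Proposition 7 with $\beta=0$ and the smallest permitted $C$ and $T$. Give nonnegative integer weights $w_i$ to the pair tasks, and weight zero to the other tasks. Put $M=1+\sum_iw_i$ and
$$v_i=M\sum_{l=1}^Lf_i(\tau_l)+w_i.$$
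Let $V=MC\sum_l\tau_l$. A tight set $S$ has value $V+w(S)$. Any other feasible set has value at most $V-M+(M-1)<V$. Hence
$$\mathrm{OPT}=V+\max_\chi w(S_\chi).$$
Let the colors be the vertices of a graph, padded with isolated vertices so that $q=B^\alpha$ with $B\ge c$.

For (a), take $\alpha=1$ and $L=\kappa$. Give a pair task weight 1 if its two colors are adjacent, and weight 0 otherwise. Then $\mathrm{OPT}=V+\binom\kappa2$ exactly when the graph has a $\kappa$-clique. The number of tasks and all numerical data are at most a computable function of $\kappa$ times $q^{O(1)}$. Clique is W[1]-hard with parameter $\kappa$ [8], so (a) follows.

For (b), take $\alpha=\kappa/L$, and let $W$ exceed $\binom\kappa2$ times the largest edge weight. Give a pair task weight $W$ plus the edge weight if its colors are adjacent, and weight 0 otherwise. The best coloring is then a heaviest clique whenever a clique exists. We have $n=O(q^2)$ and $C=O(q^{\alpha+7})$, which gives the stated time. □

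### 5.2 Going Below the Bound for Pure Programs

We use the following recent result. There is a constant $0<\delta\le1$ such that the $(\min,+)$ product of two $N\times N$ matrices, and hence their $(\max,+)$ product, can be computed in time $O(N^{3-\delta})$. It is due to Alman and Vassilevska Williams [3]. Chan et al. [6] give a deterministic version for arbitrary real entries.

**Proposition 12.** *For fixed $L\ge3$, $\mathrm{OPT}$ can be computed in time $O(nTC^{L-1}+T^3C^{L-\delta})$.*

*Proof.* In the program of Theorem 2, the coordinate $\bar K_2$ is used only in the test that follows class 1. Afterwards it can be dropped, and the remaining classes cost $O(nTC^{L-1})$. It suffices to compute quickly the table that is left after this first test.

Split class 1 into the tasks with deadline at most $\tau_2$ and the remaining tasks. Define two tables.

- $F(P,x_2)$ is the best value of a subset $A$ of the first part with $D(A)=P$ and $\bar K_2(A)=x_2$.
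- $F'(P',x)$ is the best value of a subset $A'$ of the second part with $D(A')=P'$ and $(\bar K_3(A'),\dots,\bar K_L(A'))=x=(x_3,\dots,x_L)$.

For $P,P'\le CT$, the recurrence of Theorem 2 computes both tables in time $O(nTC^{L-1})$. Missing entries are $-\infty$.

We have $K_2(A')=K_3(A')$, and $K_j(A)=0$ for $j\ge3$. Put $\lambda(x)=\Delta_2x_3+\sum_{j\ge3}\Delta_jx_j$, which is at most $CT$. Replace the first test by
$$P+P'\le C\tau_1+\Delta_2x_2+\lambda(x). \tag{3}$$
Since $\bar K_2(A\cup A')\le x_2+x_3\le K_2(A\cup A')$, test (3) lies between the first inequalities of Lemma 3(b) and 3(c). The program therefore remains correct.

For integers $Q,Y\in[-CT,CT]$, define
$$M_1[x,Q]=F'(Q+\lambda(x),x),$$
$$M_2[Q,Y]=\max\{F(Y-Q,x_2):Y\le C\tau_1+\Delta_2x_2\}.$$
Entry $[x,Y]$ of their $(\max,+)$ product is the best value of a set $A\cup A'$ that passes (3) and has state $(Y+\lambda(x),x)$. After discarding demands above $CT$, this is the required table.

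Using suffix maxima over $x_2$, the matrix $M_2$ is built in time $O(C^2T^2)$. The matrix $M_1$ has $(C+1)^{L-2}$ rows and $2CT+1$ columns. Cut it into $O(C^{L-3})$ square blocks, padding if necessary, and represent $-\infty$ by a sufficiently negative number. The product then takes time $O(C^{L-3}(CT)^{3-\delta})=O(T^3C^{L-\delta})$. □

## 6. CONCLUDING REMARKS

For a fixed number $L$ of deadlines, the optimal exponents of pure dynamic programming are $L$ for the number of machines and $1$ for the horizon. The factor $C^L$ in the algorithm of [16] is thus unavoidable for pure programs, while its factor $T^L$ can be reduced to $T$.

Three questions remain. Our lower bound uses few tasks, so it does not decide whether the factor $n$ is needed. It also uses large parallelism bounds, and gives no bound for instances with $k_i=1$. Finally, for unrestricted algorithms we do not determine the exponent of $C$. Proposition 12 puts it below $L$ when $L\ge3$, and Proposition 11 bounds it from below in terms of the exponent of maximum-weight clique.

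## APPENDIX

## A. OMITTED PROOFS

*Proof of Lemma 1.* Task $i$ receives at most $k_i\max\{0,d_i-t\}$ units after slot $t$, so the condition is necessary.

Suppose that it holds. No deadline lies strictly between $\tau_{l-1}$ and $\tau_l$, so each $f_i$ is convex on $[\tau_{l-1},\tau_l]$. Since $f_i(0)=0$, it follows that $\sum_{i\in S}f_i(t)\le Ct$ for all $0\le t\le T$.

Form a network with an arc of capacity $D_i$ from a source to each task $i\in S$, an arc of capacity $k_i$ from $i$ to each slot up to $d_i$, and an arc of capacity $C$ from each slot to a sink. Consider a cut with $t$ slots on the source side. At least $\max\{0,d_i-t\}$ slots of task $i$ lie on the other side. The capacity of the cut is therefore at least
$$Ct+\sum_{i\in S}\min\{D_i,\ k_i\max\{0,d_i-t\}\}=Ct+D(S)-\sum_{i\in S}f_i(t)\ge D(S).$$
An integral maximum flow is thus a feasible schedule. □

*Proof of Lemma 8.* Identify the colors with the vectors $u\in\{0,\dots,B-1\}^\alpha$, and put
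$$\phi(u)=\sum_{j=1}^\alpha u(j)\,(JB)^{j-1}+(JB)^\alpha\|u\|^2.$$
Then $J\phi(u)<\alpha J^{\alpha+1}B^{\alpha+2}<Z$. When at most $J$ of these numbers are added, there is no carry out of any of the $\alpha$ lowest digits in base $JB$. So $\sum_i\phi(u_i)=m\phi(u)$ implies both $\sum_iu_i=mu$ and $\sum_i\|u_i\|^2=m\|u\|^2$. Together these give $\sum_i\|u_i-u\|^2=0$. □
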